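\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\title{Minimum-time strong optimality of a singular arc: a direct proof by first integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wq}{\widehat{q}}
\newcommand{\wxi}{\widehat{\xi}}
\newcommand{\wT}{\widehat{T}}
\newcommand{\wu}{\widehat{u}}
\newcommand{\wf}{\widehat{f}}
\newcommand{\wS}{\widehat{S}}
\newcommand{\wla}{\widehat{\lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
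\newcommand{\cW}{\mathcal{W}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Lie}{\mathrm{Lie}(\mathfrak{f})}

\begin{document}

\begin{abstract}
Chittaro and Stefani proved a sufficient condition for a normal singular arc of a multi-input control-affine system to be strong-locally time-optimal, with end points free on local integral manifolds of the Lie algebra of the controlled fields. They assume that this algebra has constant rank, that the high order Goh and strengthened generalized Legendre conditions hold, that the singular manifold is regular, and that an extended second variation is coercive. We give a short self-contained proof of their theorem, strict optimality included, under the same assumptions. It replaces the field of extremals with a Taylor estimate for first integrals of the controlled fields.
\end{abstract}

\maketitle

\section{Introduction}

Let $f_0,\ldots,f_m$ be smooth ($C^\infty$) vector fields on an $n$-dimensional manifold $M$, and let $N_0,N_f$ be submanifolds of $M$. The subject of this paper is the problem
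\begin{equation}\label{eq:min}
\min T
\end{equation}
subject to
\begin{equation}\label{eq:sys}
\begin{cases}
\dot\xi=f_0(\xi)+\sum_{i=1}^m u_i f_i(\xi)\\
\xi(0)\in N_0,\quad \xi(T)\in N_f\\
u\in L^\infty([0,T],U),\quad U\subset\R^m.
\end{cases}
\end{equation}
The set $U$ may be the whole of $\R^m$, and $f_1,\ldots,f_m$ need not span an involutive distribution. We are given an admissible triple $(\wxi,\wu,\wT)$, with $\wu$ taking values in the interior of $U$, and we ask whether it is optimal in the following sense.

\begin{definition}\label{def:opt}
We call $\wxi$ a \emph{strong-local minimizer} if, for some $\epsilon>0$ and some neighborhood $\mathcal O$ of the graph of $\wxi$ in $\R\times M$, every admissible trajectory $\xi$ with graph in $\mathcal O$ and final time $T>\wT-\epsilon$ satisfies $T\geq\wT$. The minimizer is \emph{strict} if, in addition, $T=\wT$ only for $\xi=\wxi$.
\end{definition}

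Chittaro and Stefani \cite[Theorem 5.2]{CS} showed that the answer is positive under five assumptions on the system and the extremal, together with the coercivity of a second variation. The manifolds $N_0$ and $N_f$ are required to lie in local integral manifolds of the Lie algebra generated by $f_1,\ldots,f_m$. Their second variation comes from the invariant one of \cite{ASZ} through Goh's transformation \cite{Goh}. Their result extends the single-input case \cite{PS} and the involutive case \cite{CS10}. We restate it as Theorem \ref{th:main}, and our purpose is to give it a simpler proof.

The proof in \cite{CS}, which is the only earlier one we know of, is Hamiltonian. It constructs a super-Hamiltonian, computes its Hessian, and identifies its linearized flow with the flow of the accessory linear-quadratic problem. The theory of such problems \cite{SZ97} then yields a field of extremals, on which costs are compared by means of the Poincar\'e--Cartan form. An abstract account of this method is in \cite{SZ15}, and a recent application in \cite{ABM}.

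We start instead from another classical idea: the derivative of a first integral of the controlled fields along a trajectory does not contain the control. This underlies the reductions of singular problems due to Kelley \cite{Kelley}, Gurman and Dykhta \cite{GD,Dykhta}, and Agrachev and Sarychev \cite{AS}. Direct expansions are also the usual tool for quadratic conditions for weak minima (see \cite{ABDL} and its references). The work lies in making these ideas apply under the assumptions of \cite{CS}. The integral manifolds have dimension $R\ge m$, whereas coercivity controls only $m$ of their directions, so no Taylor remainder may depend on the other $R-m$ directions alone. The proof has three steps.
\begin{itemize}
\item We choose a time-dependent first integral $\psi_t$ whose differential along $\wxi$ is the adjoint covector. One integration by parts expresses the second variation through the Hessian of $\partial_t\psi_t$.
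\item The regularity of the singular manifold shows that the $R-m$ uncontrolled directions enter the Taylor remainders only as a small factor.
\item Along a competitor arriving at time $T\le\wT$, the increment of $\psi_t$ is $\wT-T$ to first order. Coercivity bounds the same increment from above, and forces $T=\wT$.
\end{itemize}
The analytic tools are the inverse function theorem, Taylor's formula and Gronwall's inequality. No super-Hamiltonian, Jacobi or Riccati equation, or field of extremals appears, and no result of \cite{CS} is used.

Section \ref{sec:ass} lists the regularity assumptions. The three steps occupy Sections \ref{sec:var}, \ref{sec:geo} and \ref{sec:res}. Section \ref{sec:ex} contains an example that clarifies two points in the hypotheses.

\section{Notations and regularity assumptions}\label{sec:ass}

The assumptions are numbered as in \cite{CS}. We write $L_f$ for the derivative along $f$, so that $L_{[f,g]}=L_fL_g-L_gL_f$. For $\ell\in T^*M$ we put
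\[
F_i(\ell)=\langle\ell,f_i\rangle,\qquad F_{ij}(\ell)=\langle\ell,[f_i,f_j]\rangle,\qquad F_{ijk}(\ell)=\langle\ell,[f_i,[f_j,f_k]]\rangle .
\]
Let $\wq_0=\wxi(0)$ and $\wq_f=\wxi(\wT)$. Let $\wS_t$ be the flow from time $0$ to time $t$ of $\wf_t=f_0+\sum_i\wu_i(t)f_i$. We denote by $\Lie$ the Lie algebra generated by $f_1,\ldots,f_m$, and by $\cD$ the distribution it spans.

\begin{ass}\label{a:rank}
Near $\wxi([0,\wT])$, the fields $f_1,\ldots,f_m$ are linearly independent and $\cD$ has constant rank $R$.
\end{ass}

Thus $\cD$ is integrable. Throughout, $\cI_{\wq_0}$ and $\cI_{\wq_f}$ are \emph{local} integral manifolds of $\cD$, that is, embedded $R$-dimensional ones, through $\wq_0$ and $\wq_f$. Only their germs matter in Definition \ref{def:opt}. The proof in \cite{CS} uses them in the same way, and Remark \ref{rem:leaf} shows that this reading is necessary. We suppose that $N_0\subset\cI_{\wq_0}$ and $N_f\subset\cI_{\wq_f}$.

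\begin{ass}[Normal singular extremal]\label{a:pmp}
There is a Lipschitz lift $\wla:[0,\wT]\to T^*M$ of $\wxi$ that solves the adjoint equation $\dot\lambda=\vec F_0(\lambda)+\sum_i\wu_i\vec F_i(\lambda)$ and satisfies $F_0(\wla)\equiv1$ and $F_i(\wla)\equiv0$, $i=1,\ldots,m$.
\end{ass}

Here $\vec F_i$ is the cotangent lift of $f_i$. The adjoint equation says that $\wla(t)\circ\wS_{t*}=\wla(0)$. It gives $\frac{d}{dt}\langle\wla,f\rangle=\langle\wla,[\wf_t,f]\rangle$ a.e., for every vector field $f$.

\begin{ass}[High order Goh condition]\label{a:goh}
For all $t\in[0,\wT]$, the covector $\wla(t)$ annihilates $\cD$.
\end{ass}

\begin{ass}[Strengthened generalized Legendre condition]\label{a:leg}
For all $t\in[0,\wT]$, the matrix $\LL_t=\big(F_{ij0}(\wla(t))\big)_{i,j=1}^m$ is negative definite.
\end{ass}

For a small open neighborhood $\mathfrak U$ of $\wla([0,\wT])$ in $T^*M$, set
\[
\Sigma=\{\ell\in\mathfrak U:\ \ell|_{\cD}=0\},\qquad
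\cS=\{\ell\in\Sigma:\ \langle\ell,[f_0,f]\rangle=0\ \ \forall f\in\Lie\}.
\]

\begin{ass}[Regularity of the singular manifold]\label{a:reg}
$\cS$ is a submanifold of $\Sigma$ of codimension $m$.
\end{ass}

We recall the standard argument for the regularity of the reference control.

\begin{lemma}\label{le:smooth}
After a change on a null set, $\wu$ is smooth.
\end{lemma}

\begin{proof}
Differentiating $F_i(\wla)=0$ and using Assumption \ref{a:goh} gives $F_{0i}(\wla)=0$. A second differentiation gives $\sum_j\wu_jF_{ji0}(\wla)=F_{00i}(\wla)$ a.e. By Assumption \ref{a:leg}, $\wu=\nu(\wla)$ a.e., with $\nu$ smooth near $\wla([0,\wT])$. So $\wla$ solves a smooth autonomous equation, and $\nu(\wla)$ is smooth.
\end{proof}

\section{Second variation}\label{sec:var}

\subsection{The coercivity assumption}
We identify a neighborhood of $\wq_0$ with a ball $\cB\subset\R^n$ centered at $\wq_0=0$, which we shrink when needed. Families of maps and fields on $\cB$ indexed by $t$ are smooth on $[0,\wT]\times\cB$, and a dot denotes $\partial_t$. Let
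\[
\cD_t=\wS_{t*}^{-1}\cD,\qquad g^i_t=\wS_{t*}^{-1}f_i\circ\wS_t
\]
be the pull-backs of $\cD$ and $f_i$. If $g_t$ is the pull-back of $f\in\Lie$, then $\dot g_t$ is the pull-back of $[\wf_t,f]$. Hence
\begin{equation}\label{eq:gdot}
\dot g_t\equiv\wS_{t*}^{-1}[f_0,f]\circ\wS_t\pmod{\cD_t}.
\end{equation}
If $\xi$ is a trajectory close to $\wxi$, with control $u$, then $\eta(t)=\wS_t^{-1}(\xi(t))$ solves
\begin{equation}\label{eq:eta}
\dot\eta=\sum_{i=1}^m(u_i-\wu_i)\,g^i_t(\eta).
\end{equation}

Fix a smooth function $\beta$ that vanishes on $\cI_{\wq_0}$ near $0$ and has $d\beta(0)=-\wla(0)$. Let $\cW$ be the space of pairs $(\zeta_0,w)\in\cD_0(0)\times L^2([0,\wT],\R^m)$ for which the solution of
\begin{equation}\label{eq:zeta}
\dot\zeta=\sum_{i=1}^m w_i\,\dot g^i_t(0)
\end{equation}
with $\zeta(0)=\zeta_0$ satisfies $\zeta(\wT)=0$. The extended second variation of \cite{CS} is
\[
J''[(\zeta_0,w)]^2=\frac12\int_0^{\wT}\Big(2\sum_{i=1}^m w_i\,L_{\zeta(t)}L_{\dot g^i_t}\beta(0)+\sum_{i,j=1}^m w_iw_j\,L_{[\dot g^i_t,g^j_t]}\beta(0)\Big)\,dt .
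\]
Below, $\|\cdot\|$ is the $L^2$ norm, and $c,C$ are positive constants that may change from line to line.

\begin{ass}[Coercivity]\label{a:coer}
$J''[(\zeta_0,w)]^2\geq c\,(|\zeta_0|^2+\|w\|^2)$ on $\cW$.
\end{ass}

\begin{remark}
In \cite[Section 3.1]{CS}, $\dot g^i_t$ is also identified with the pull-back of $[f_0,f_i]$. The only properties of $\dot g^i_t$ that we use are \eqref{eq:gdot} and \eqref{eq:key} below. Both survive the addition of a section of $\cD_t$, so our proof covers either reading of Assumption \ref{a:coer}.
\end{remark}

\subsection{First integrals}
There is a family of submersions $X_t:\cB\to\R^{n-R}$ with
\[
X_t(0)=0,\qquad \ker dX_t=\cD_t .
\]
This is Frobenius' theorem with a parameter. Indeed, $[0,\wT]\times\cB$ is contractible, so $\cD_t$ has a smooth frame $Y^1_t,\ldots,Y^R_t$. Choose linear maps $E_t$, smooth in $t$, from $\R^{n-R}$ onto a complement of $\cD_t(0)$. The map $(x,y)\mapsto\exp(\sum_jy_jY^j_t)(E_tx)$ is a diffeomorphism near the origin, uniformly in $t$, and sends the slices $\{x=\mathrm{const}\}$ into leaves of $\cD_t$. We take for $X_t$ the $x$-component of its inverse.

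By Assumption \ref{a:goh}, $\wla(0)$ annihilates $\cD_t(0)$ for every $t$. So $\wla(0)=p(t)\cdot dX_t(0)$ for a unique smooth curve $p$ in $\R^{n-R}$. Define
\[
\psi_t=p(t)\cdot X_t,\qquad h_t=\dot\psi_t .
\]
Since $X_t(0)$, $\psi_t(0)$ and $d\psi_t(0)=\wla(0)$ do not depend on $t$,
\begin{equation}\label{eq:origin}
\dot X_t(0)=0,\qquad h_t(0)=0,\qquad dh_t(0)=0 .
\end{equation}

Let $\varphi_t$ be any family of first integrals of $\cD_t$, such as $X_t$ or $\psi_t$. By \eqref{eq:eta}, whatever the control $u$,
\begin{equation}\label{eq:free}
\frac{d}{dt}\varphi_t(\eta(t))=\dot\varphi_t(\eta(t)).
\end{equation}
Moreover, if $g_t$ is the pull-back of $f\in\Lie$, differentiating $L_{g_t}\varphi_t=0$ in $t$ gives
\begin{equation}\label{eq:key}
L_{g_t}\dot\varphi_t=-L_{\dot g_t}\varphi_t\qquad\text{on }\cB .
\end{equation}
In particular, at the origin,
\begin{equation}\label{eq:leg}
D^2h_t(g^i_t,g^j_t)=-L_{g^j_t}L_{\dot g^i_t}\psi_t=L_{[\dot g^i_t,g^j_t]}\psi_t=F_{ji0}(\wla(t)),
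\end{equation}
where the last equality uses \eqref{eq:gdot} and Assumption \ref{a:goh}. Thus $\LL_t$ is symmetric, and it is the matrix of $D^2h_t(0)$ on the vectors $g^i_t(0)$.

\subsection{Consequences of coercivity}
For $w\in L^2([0,\wT],\R^m)$, let $\zeta_w$ be the solution of \eqref{eq:zeta} with $\zeta_w(\wT)=0$, and set
\[
\theta_w(t)=\zeta_w(t)-\sum_{i=1}^m w_i(t)\,g^i_t(0),\qquad
\cQ(w)=-\frac12\int_0^{\wT}D^2h_t(0)[\theta_w(t)]^2\,dt .
\]

\begin{lemma}\label{le:coer}
For every $w\in L^2([0,\wT],\R^m)$,
\[
\cQ(w)\geq c\,\|w\|^2-C\,|dX_0(0)\,\zeta_w(0)|^2 .
\]
\end{lemma}

\begin{proof}
Everything is evaluated at the origin. Write $\zeta=\zeta_w$, $\gamma=\sum_iw_ig^i_t$ and $\Lambda w=dX_0\,\zeta_w(0)$.

Suppose first that $\Lambda w=0$, that is, $(\zeta(0),w)\in\cW$. The origin is a critical point of $\psi_t+\beta$. Let $\Omega_t$ be the Hessian there, so that $\dot\Omega_t=D^2h_t$. By \eqref{eq:key} and \eqref{eq:leg},
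\begin{align*}
L_\zeta L_{\dot g^i_t}\beta&=\Omega_t(\zeta,\dot g^i_t)-L_\zeta L_{\dot g^i_t}\psi_t=\Omega_t(\zeta,\dot g^i_t)+\dot\Omega_t(\zeta,g^i_t),\\
L_{[\dot g^i_t,g^j_t]}\beta&=-L_{[\dot g^i_t,g^j_t]}\psi_t=-\dot\Omega_t(g^i_t,g^j_t).
\end{align*}
The integrand in $J''$ is therefore
\[
2\Omega_t(\zeta,\dot\zeta)+2\dot\Omega_t(\zeta,\gamma)-\dot\Omega_t[\gamma]^2=\frac{d}{dt}\big(\Omega_t[\zeta]^2\big)-\dot\Omega_t[\zeta-\gamma]^2 .
\]
Both boundary terms vanish: $\zeta(\wT)=0$, and $\zeta(0)$ is tangent to $\cI_{\wq_0}$, on which $\psi_0+\beta=0$ near the origin. Hence $\cQ(w)=J''[(\zeta(0),w)]^2\geq c\|w\|^2$.

The general case follows by the usual penalization argument, which goes back to Hestenes \cite{Hes}. Split $w=w'+w''$, with $w'\in\ker\Lambda$ and $w''\perp\ker\Lambda$. The map $\Lambda$ is injective on the finite-dimensional space $(\ker\Lambda)^\perp$, so $\|w''\|\le C|\Lambda w|$. As $\cQ$ is a bounded quadratic form, Young's inequality gives
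\[
\cQ(w)\ge c\|w'\|^2-C\|w'\|\,\|w''\|-C\|w''\|^2\ge\frac c2\|w\|^2-C|\Lambda w|^2 .\qedhere
\]
\end{proof}

\section{Geometry near the reference trajectory}\label{sec:geo}

We now add $m$ functions $V_t$ to the first integrals $X_t$, and show that $\dot X_t$ and $h_t$ are governed by $(X_t,V_t)$ alone. This is the only place where Assumption \ref{a:reg} is used.

\begin{proposition}\label{pr:exp}
There is a family of maps $V_t:\cB\to\R^m$ such that $V_t(0)=0$, the vectors $dV_t(0)\,g^i_t(0)$, $i=1,\ldots,m$, are the canonical basis of $\R^m$, and, with $x=X_t(q)$ and $v=V_t(q)$,
\begin{align}
\dot X_t(q)&=A_tx+B_tv+O\big(|q|\,(|x|+|v|)\big),\label{eq:exp1}\\
h_t(q)&=\tfrac12P_t[(x,v)]^2+O\big(|q|\,(|x|^2+|v|^2)\big).\label{eq:exp2}
\end{align}
The matrices $A_t,B_t$ and the quadratic forms $P_t$ are smooth in $t$, and the remainders are uniform in $t$.
\end{proposition}

\begin{proof}
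For small $a\in\R^{n-R}$, consider the first integral $\psi_t+a\cdot X_t$. Its time derivative and its transported differential are
\[
K_t(q,a)=h_t(q)+a\cdot\dot X_t(q),\qquad
\ell_t(q,a)=\big((p(t)+a)\cdot dX_t(q)\big)\circ\wS_{t*}^{-1}.
\]
By \eqref{eq:origin}, $K_t$ and $dK_t$ vanish at $(0,0)$. The components of $dX_t$ form a basis of the annihilator of $\cD_t$, so $\ell_t$ is a diffeomorphism from a neighborhood of $(0,0)$ onto a neighborhood of $\wla(t)$ in $\Sigma$. If $g_t$ is the pull-back of $f\in\Lie$, then \eqref{eq:key} and \eqref{eq:gdot} give $L_{g_t}K_t=-\langle\ell_t,[f_0,f]\rangle$. Thus
\begin{equation}\label{eq:crit}
\ell_t(q,a)\in\cS\iff d_qK_t(q,a)\ \text{annihilates}\ \cD_t(q).
\end{equation}

Define
\[
\widetilde V_t(q,a)=\LL_t^{-1}\big(L_{g^i_t}K_t(q,a)\big)_{i=1}^m,\qquad V_t(q)=\widetilde V_t(q,0).
\]
By \eqref{eq:origin} and \eqref{eq:leg}, $V_t$ has the stated properties at $0$. In particular $(X_t,V_t)$ is a submersion at $0$. Complete it to a chart by linear maps $Z_t:\R^n\to\R^{R-m}$, smooth in $t$. Then
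\[
(x,v,z,a)=\big(X_t(q),\widetilde V_t(q,a),Z_tq,a\big)
\]
are coordinates near $(q,a)=(0,0)$. By compactness, we may let them range over a small cube independent of $t$.

Fix $t$ and express $K_t$ in these coordinates. The fields $\partial_v,\partial_z$ span $\ker dx\cap\ker da=\cD_t\times\{0\}$. So, by \eqref{eq:crit} and the definition of $\widetilde V_t$,
\[
\ell_t^{-1}(\cS)=\{\partial_vK_t=0,\ \partial_zK_t=0\}\subset\{v=0\}.
\]
This set is closed in the cube and contains the origin. By Assumption \ref{a:reg} it is a submanifold of codimension $m$, hence open in the connected slice $\{v=0\}$. It is therefore the whole slice.

It follows that $K_t(x,0,z,a)$ does not depend on $z$, and then neither do its derivatives in $x$ and $a$. The remaining derivatives $\partial_vK_t$ and $\partial_zK_t$ are zero on the slice. Since $K_t$ and $dK_t$ vanish at the origin, they vanish at every point $(0,0,z,0)$. In the variables $(q,a)$, this says that
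\[
h_t(q)=0,\quad dh_t(q)=0,\quad \dot X_t(q)=0\qquad\text{whenever}\quad X_t(q)=0,\ V_t(q)=0 .
\]
Now use the chart $(X_t,V_t,Z_t)$, and expand $\dot X_t$ to first order and $h_t$ to second order in $(x,v)$ at the point $(0,0,z)$. The Taylor coefficients differ from their values at $z=0$ by $O(|z|)$, and $|x|+|v|+|z|\le C|q|$. This gives \eqref{eq:exp1} and \eqref{eq:exp2}.
\end{proof}

Comparing the leading terms of \eqref{eq:exp1} and \eqref{eq:exp2}, we obtain at the origin, for every $\theta\in\R^n$,
\begin{equation}\label{eq:lead}
d\dot X_t\,\theta=A_t\,dX_t\theta+B_t\,dV_t\theta,\qquad
D^2h_t[\theta]^2=P_t[(dX_t\theta,dV_t\theta)]^2 .
\end{equation}

\section{The result}\label{sec:res}

\begin{theorem}[Chittaro--Stefani]\label{th:main}
Let Assumptions \ref{a:rank}--\ref{a:coer} hold. Then $\wxi$ is a strong-local minimizer of the time between the local integral manifolds $\cI_{\wq_0}$ and $\cI_{\wq_f}$, and in particular for the problem \eqref{eq:min}--\eqref{eq:sys}. It is a strict strong-local minimizer between $\wq_0$ and $\cI_{\wq_f}$, and between $\cI_{\wq_0}$ and $\wq_f$.
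\end{theorem}

\begin{proof}
Let $r>0$ be small. Let $\xi$ be a trajectory from $\cI_{\wq_0}$ to $\cI_{\wq_f}$, with arbitrary control $u$ and final time $T$. Put $\eta(t)=\wS_t^{-1}(\xi(t))$ and $\delta=\wT-T$, and suppose that
\[
0\le\delta<r,\qquad |\eta(t)|<r\quad\text{on }[0,T].
\]
For a suitable choice of $\epsilon$ and $\mathcal O$ in Definition \ref{def:opt}, every competitor with $T\le\wT$ is of this kind. We must show that $\delta=0$. The constants below do not depend on $r$, $T$, $\xi$ or $u$.

Set $x(t)=X_t(\eta(t))$ and $v(t)=V_t(\eta(t))$ on $[0,T]$, and extend $v$ by zero to $[0,\wT]$. Note that $\|v\|\le Cr$.

\smallskip
\noindent\emph{End points.} For small $r$ we have $x(0)=0$. Likewise, $\xi(T)$ and $\wq_f$ lie in a small connected piece of $\cI_{\wq_f}$, on which $X_T\circ\wS_T^{-1}$ is constant. So $x(T)$ is the value at $s=\wT$ of the map $s\mapsto X_T(\wS_T^{-1}(\wxi(s)))$. At $s=T$ this map vanishes, and the product of its derivative with $p(T)$ is $\langle\wla(T),\wf_T\rangle=1$. Hence
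\begin{equation}\label{eq:end}
|x(T)|\le C\delta,\qquad \psi_T(\eta(T))=p(T)\cdot x(T)=\delta+O(\delta^2).
\end{equation}

\smallskip
\noindent\emph{Linearization.} By \eqref{eq:free} and \eqref{eq:exp1},
\begin{equation}\label{eq:x}
\dot x=A_tx+B_tv+O\big(r(|x|+|v|)\big),\qquad x(0)=0,
\end{equation}
and Gronwall's inequality gives $\sup|x|\le C\|v\|$.

We associate a variation $w$ with $v$. Substitute $w=dV_t(0)\,\zeta-v$ in \eqref{eq:zeta}, and solve the resulting linear equation for $\zeta$ with $\zeta(\wT)=0$. Then $\zeta=\zeta_w$, and $\zeta$ vanishes on $[T,\wT]$. Put $\bar x=dX_t(0)\,\zeta$. With differentials taken at the origin,
\[
dX_t\,\theta_w=\bar x,\qquad dV_t\,\theta_w=dV_t\,\zeta-w=v .
\]
In particular $\|v\|\le C\|w\|$. By \eqref{eq:key} and \eqref{eq:lead},
\begin{gather}
\dot{\bar x}=d\dot X_t\,\zeta+\sum_{i=1}^mw_i\,dX_t\,\dot g^i_t=d\dot X_t\,\theta_w=A_t\bar x+B_tv,\qquad \bar x(T)=0,\label{eq:xbar}\\
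\cQ(w)=-\frac12\int_0^TP_t[(\bar x,v)]^2\,dt .\label{eq:Q}
\end{gather}
Subtract \eqref{eq:xbar} from \eqref{eq:x}, and apply Gronwall's inequality backwards from $T$. By \eqref{eq:end},
\[
e:=\sup_{[0,T]}|x-\bar x|\le C(\delta+r\|v\|).
\]
As $x(0)=0$, we also have $|dX_0(0)\,\zeta_w(0)|=|\bar x(0)|\le e$.

\smallskip
\noindent\emph{Optimality.} We use \eqref{eq:end} and \eqref{eq:free}, then \eqref{eq:exp2} and \eqref{eq:Q}, and finally Lemma \ref{le:coer}:
\begin{align*}
\delta-C\delta^2\le\psi_T(\eta(T))=\int_0^Th_t(\eta(t))\,dt
&\le-\cQ(w)+C\big(r\|v\|^2+e\|v\|+e^2\big)\\
&\le-c\|v\|^2+C\big(r\|v\|^2+e\|v\|+e^2\big).
\end{align*}
Since $\delta<r$ and $\|v\|\le Cr$, the bound on $e$ turns this into
\[
\delta+c\|v\|^2\le Cr\,\big(\delta+\|v\|^2\big).
\]
For small $r$ we conclude that $\delta=0$ and $v\equiv0$.

\smallskip
\noindent\emph{Strictness.} Differentiating $V_t(\eta(t))\equiv0$ gives
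\[
\sum_{i=1}^m(u_i-\wu_i)\,L_{g^i_t}V_t(\eta)=-\dot V_t(\eta)\qquad\text{a.e.}
\]
The matrix with columns $L_{g^i_t}V_t(\eta)$ is close to the identity, and $\dot V_t(0)=0$. So $|u-\wu|\le C|\eta|$, and \eqref{eq:eta} gives $|\dot\eta|\le C|\eta|$. If $\xi(0)=\wq_0$ or $\xi(\wT)=\wq_f$, then $\eta$ vanishes at one end of $[0,\wT]$. By Gronwall's inequality it vanishes identically, that is, $\xi=\wxi$.
\end{proof}

\section{An example}\label{sec:ex}

On $\R^2$, with coordinates $(q_1,q_2)$ and dual coordinates $(p_1,p_2)$, take
\[
f_0=\big(1-\tfrac12q_2^2\big)\partial_{q_1},\qquad f_1=\partial_{q_2},\qquad \wxi(t)=(t,0),\qquad \wu=0,\qquad \wla=dq_1 .
\]
Then $\LL_t=-1$, and near the extremal $\Sigma=\{p_2=0\}$ and $\cS=\{p_2=q_2=0\}$. Moreover $g^1_t=\partial_{q_2}+tq_2\partial_{q_1}$, so $\dot g^1_t(0)=0$. On $\cW$ we therefore have $\zeta\equiv0$ and $J''=\frac12\|w\|^2$. Thus Assumptions \ref{a:rank}--\ref{a:coer} hold. The objects in the proof can be taken to be
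\[
X_t=\psi_t=q_1-\tfrac12tq_2^2,\qquad h_t=-\tfrac12q_2^2,\qquad V_t=q_2 .
\]

\begin{remark}
Here $[f_0,f_1]=q_2\partial_{q_1}$ vanishes along $\wxi$. So the assumptions do not imply that the fields $[f_0,f_i]$ are independent modulo $\cD$, although property (P2) in \cite[Section 2]{CS} states this. For that reason Proposition \ref{pr:exp} is proved from Assumption \ref{a:reg} itself, with no rank condition on these brackets.
\end{remark}

\begin{remark}\label{rem:leaf}
Theorem \ref{th:main} can fail if $\cI_{\wq_f}$ is replaced by a whole non-embedded leaf. Take $\wT$ small and place the example in a linear chart of the two-dimensional torus, so that $f_1$ extends to a constant field of irrational slope. Extend $f_0$ arbitrarily. The assumptions are local, so they still hold. The leaf through $\wq_f$ is dense, and $\wxi$ itself meets it at times $T<\wT$ arbitrarily close to $\wT$.
\end{remark}

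\end{document}
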